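# An Integral Test for Complete Liquidation under Market Impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether an optimal trader sells the whole position in Kato's execution model, where selling at speed $\zeta$ lowers the log-price permanently at rate $g(\zeta)$. We assume that $g$ is $C^1$, convex and superlinear, that the log-price has bounded coefficients with bounded continuous derivatives, and that the utility of cash is $C^2$ and concave with positive derivative. We prove that optimal strategies exist in the weak sense. They sell everything, for every finite position, if and only if $\int^\infty dx/g(x)=\infty$. If the integral converges and relative risk aversion is bounded, the market has a finite capacity: the value function is constant beyond a finite number of shares. The short-horizon asymptotics of this capacity depend only on $g$. If relative risk aversion tends to infinity and volatility is bounded away from zero, the capacity is infinite for every such $g$.

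*Mathematics Subject Classification:* 91G80, 93E20.

## 1 Introduction

A large sale depresses the price of the security sold. This effect, called market impact (MI), is the subject of the theory of optimal execution begun in [1] and [4]. Complete liquidation is usually imposed there as a constraint, as in [2]. The influence of risk aversion on the selling speed under temporary MI is studied in [9].

Kato [7] introduced a model with a permanent, multiplicative and nonlinear MI function $g$, in which the trader may leave shares unsold. One of his examples shows a remarkable effect. For quadratic $g$, a risk-neutral trader in a Black–Scholes market with negative drift never sells more than a certain number of shares, although the remainder is worthless [7, Theorem 5.4]. The example was extended to mixed power functions in [8, Theorem 6], and incomplete liquidation was observed numerically under random MI in [6]. These results concern risk-neutral traders and constant coefficients, and they rest on a reduction to deterministic control. For the general nonlinear model, the existence result that we know of [8, Theorem 2] assumes a smooth value function and a solvable feedback equation.

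In this paper we ask which MI functions make a trader give up part of the position. For convex superlinear $g$, the answer is Osgood's condition
$$\int^\infty\frac{dx}{g(x)}<\infty ,\tag{O}$$
familiar as the test for explosion of $\dot x=g(x)$. Under the assumptions of Section 2, the answer is the same for all price dynamics and all utility functions. If (O) fails, every optimal strategy sells everything. If (O) holds, the probability of selling everything tends to zero as the position grows.

We also ask when additional shares have no value at all. Here the utility function matters. Under (O), the value function becomes constant in the number of shares if relative risk aversion is bounded. It never does so if relative risk aversion tends to infinity and volatility is bounded away from zero.

Section 2 sets out the model and Section 3 states the results. Section 4 applies them to the sell-off condition, Section 5 gives examples, and Section 6 concludes. Appendix A analyses the problem without noise, and Appendix B contains the proofs of the theorems.

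## 2 The Model

Fix a horizon $t\in(0,1]$, an initial price $s>0$ and initial cash $w>0$. (Positivity of $w$ can always be arranged by translating the utility function.) The following conditions are assumed throughout.

- **[H1]** $g\in C^1([0,\infty))$ is non-decreasing and convex, $g(0)=0$, and $h=g'$ satisfies $h(\infty)=\infty$.
- **[H2]** $b,\sigma\in C^1(\mathbb R)$, and $|b|,|\sigma|,|b'|,|\sigma'|\le K$.
- **[H3]** $U\in C^2([w,\infty))$, $U'>0$ and $U''\le0$.

We write $R(x)=-xU''(x)/U'(x)$ for the relative risk aversion.

Let $\varphi\in(0,\infty]$ be the number of shares held. A *strategy* consists of a filtered probability space satisfying the usual conditions, a Brownian motion $B$ on it, and a non-negative progressively measurable selling speed $(\zeta_r)_{0\le r<t}$. We put
$$Q_r=\int_0^r\zeta_v\,dv,\qquad G_r=\int_0^r g(\zeta_v)\,dv .$$
We require that $Q_t\le\varphi$, and that $\zeta_r=0$ whenever $G_r=\infty$. The second requirement says that nothing is sold at price zero. It makes $G$ continuous with values in $[0,\infty]$.

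The log-price $X$, price $S$ and cash $W$ are given by
$$X_r=\log s+N_r-G_r,\qquad N_r=\int_0^r\sigma(X_v)\,dB_v+\int_0^r b(X_v)\,dv,$$
$$S_r=e^{X_r},\qquad W_r=w+\int_0^r\zeta_vS_v\,dv,$$
where $b(-\infty)=\sigma(-\infty)=0$. The equation for $N$ has bounded, uniformly Lipschitz random coefficients, so it has a unique solution. The value function is
$$V_t(\varphi)=\sup E[U(W_t)],$$
and a strategy attaining the supremum is *optimal for $\varphi$*. The probability space is part of the strategy, so existence is meant in the weak sense.

**Remark 1.** For finite $\varphi$, this is the value function of [7]. By (B.2) below, replacing $\zeta$ with $\zeta\wedge n$ does not lower the price. Monotone convergence then shows that bounded strategies give the same supremum, as in [8, Proposition 3]. In particular, $V_t(\infty)=\lim_{\varphi\to\infty}V_t(\varphi)$. On any fixed space, the supremum over bounded strategies is the limit of the discrete-time value functions with step $1/n$ and MI function $\psi\mapsto g(n\psi)/n$ [7, Theorem A.1]. These are determined by the Bellman recursion, so they do not depend on the space.

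## 3 Main Results

**Theorem 1.** *For every $\varphi\in(0,\infty]$ there is an optimal strategy.*

Our central result describes how much such a strategy sells.

**Theorem 2.**

(i) *Suppose that* (O) *fails. Then for every finite $\varphi$, every optimal strategy satisfies $Q_t=\varphi$ almost surely. Moreover, $V_t$ is strictly increasing.*

(ii) *Suppose that* (O) *holds. Then $\lim_{m\to\infty}\sup P(Q_t>m)=0$, where the supremum is over all $\varphi\in(0,\infty]$ and all strategies optimal for $\varphi$.*

Finer results are expressed through the problem with $b=\sigma=0$. Put
$$H(y)=\max_{x\ge0}\{x-yg(x)\},\qquad y>0 .$$
Define $f$ by $\int_0^{f(\tau)}dy/H(y)=\tau$, and let $z(\tau)$ be the smallest maximiser of $x-f(\tau)g(x)$. Appendix A shows that, without noise and with unlimited holdings, $f(\tau)$ is the maximal revenue per unit price when time $\tau$ remains, and $z(\tau)$ is an optimal speed. The corresponding total sales are
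$$\Phi^\circ(t)=\int_0^t z(\tau)\,d\tau=\int_0^{f(t)}\Big(1+\log\frac{H(y)}{H(f(t))}\Big)dy .\tag{3.1}$$

The next theorem holds with or without (O).

**Theorem 3.** *Suppose that $R\le\gamma$ for a constant $\gamma\ge1$, and let $\varepsilon\in(0,1)$. There are $\tau_\varepsilon,C_\varepsilon>0$, depending only on $\varepsilon,g,K,\gamma$, such that every strategy optimal for $\varphi=\infty$ satisfies, for almost every $(r,\omega)$,*
$$z\big((1+\varepsilon)(t-r)\big)\le\zeta_r\le z\big((1-\varepsilon)(t-r)\big)\quad\text{if }t-r\le\tau_\varepsilon,$$
*and $\zeta_r\le C_\varepsilon$ otherwise.*

We define the *capacity* of the market by
$$\Phi(t)=\inf\{\varphi<\infty\ ;\ V_t(\varphi)=V_t(\infty)\},\qquad\inf\emptyset=\infty .$$

**Theorem 4.**

(i) *If* (O) *fails, then $\Phi(t)=\infty$.*

(ii) *If* (O) *holds and $R\le\gamma$, then $\Phi(t)$ is bounded by a constant depending only on $g,K,\gamma$. Moreover, $\Phi(t)/\Phi^\circ(t)\to1$ as $t\downarrow0$.*

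(iii) *If $\inf|\sigma|>0$ and $R(x)\to\infty$ as $x\to\infty$, then $\Phi(t)=\infty$.*

Thus, if $\inf|\sigma|>0$ and $R$ has a limit $R(\infty)\in[0,\infty]$, the capacity is finite exactly when (O) holds and $R(\infty)<\infty$.

**Remark 2.** In [7, Section 3], the strength of MI is measured by the condition $h(\infty)=\infty$, which gives continuity of the value function at the time origin. By Lemma 1, (O) is equivalent to $\int_0^1f(\tau)\,d\tau/\tau<\infty$. Complete liquidation is therefore decided by *Dini* continuity of the noise-free value at the time origin.

## 4 Sell-Off Condition

The sell-off problem is to maximise $E[U(W_t)]$ subject to $Q_t=\varphi$ almost surely, where $\varphi<\infty$. Kato [7, Theorem 4.1] proved that this constraint does not change the supremum over bounded strategies. It can, however, prevent the supremum from being attained.

**Corollary 1.** *If* (O) *fails, the sell-off problem has an optimal strategy for every finite $\varphi$. If* (O) *holds, it has none when $\varphi$ is sufficiently large.*

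*Proof.* By Kato's theorem and Remark 1, the solutions of the sell-off problem are the optimal strategies with $Q_t=\varphi$ almost surely. The first assertion follows from Theorems 1 and 2(i), and the second from Theorem 2(ii). ∎

## 5 Examples

### 5.1 Power Impact

Let $g(x)=\alpha x^p$ with $\alpha>0$ and $p>1$. Then (O) holds, and
$$z(\tau)=(\alpha p\tau)^{-1/p},\qquad \Phi^\circ(t)=\frac{p}{p-1}(\alpha p)^{-1/p}\,t^{1-1/p}.$$
For $p=2$ we get $\Phi^\circ(t)=\sqrt{2t/\alpha}$. This is the leading term of the threshold
$$(\alpha\tilde\mu)^{-1/2}\operatorname{arctanh}\sqrt{1-e^{-2\tilde\mu t}}$$
found in [7] for a risk-neutral trader and expected return $-\tilde\mu<0$. By Theorem 4(ii), the leading term is unchanged for logarithmic and power utilities and for all coefficients satisfying [H2].

Exponential utility behaves differently when $\inf|\sigma|>0$. A large position is very unlikely to be sold off, by Theorem 2(ii). Nevertheless, no finite position attains $V_t(\infty)$, by Theorem 4(iii).

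### 5.2 Nearly Linear Impact

Let $g(x)=x\log^p(1+x)$ with $p>0$. Then [H1] holds for every $p$, but (O) holds only for $p>1$. For $p\le1$ the trader sells any finite position in full, however short the horizon. This includes the case where the impact per share is logarithmic in the speed.

For $p>1$, (A.2) gives $\log H(y)\sim y^{-1/p}$ and $f(t)\sim(\log(1/t))^{-p}$. Hence, when $R$ is bounded,
$$\Phi(t)\sim\frac{1}{p-1}\Big(\log\frac1t\Big)^{1-p},\qquad t\downarrow0 .$$

## 6 Concluding Remarks

Under [H1]–[H3], whether all positions are liquidated depends only on the growth of the MI function. Whether the value function saturates depends also on risk aversion at large wealth.

We have not studied uniqueness of optimal strategies, or their existence in the filtration of $B$. Theorem 4 also leaves open the case where (O) holds and $R$ is unbounded without tending to infinity.

## Appendix A: The Problem without Noise

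A point $x\ge0$ maximises $x-yg(x)$ if and only if $yh(x)\ge1$, with equality when $x>0$. Consequently,
$$y<y'\ \Longrightarrow\ \text{every maximiser for $y'$ is at most every maximiser for $y$.}\tag{A.1}$$

The function $H$ is convex and non-increasing, $H(0+)=\infty$, and $H>0$ exactly on $(0,1/h(0))$. The integral of $1/H$ diverges at the right end of this interval. Thus $f$ is defined on $[0,\infty)$ and is strictly increasing and concave, with $f(0)=0$, $f'=H(f)$ and $f'(0+)=\infty$. By (A.1), $z$ is non-increasing.

We have $z=f'+fg(z)$, and the envelope theorem gives $g(z)=-(\log f')'$ almost everywhere. Fubini's theorem now yields
$$\int_0^t z(\tau)\,d\tau=f(t)+\int_0^tf'(\tau)\log\frac{f'(\tau)}{f'(t)}\,d\tau,$$
which is (3.1).

**Lemma 1.** *Condition* (O) *is equivalent to $\Phi^\circ(t)<\infty$, and also to $\int_0^1f(\tau)\,d\tau/\tau<\infty$.*

*Proof.* Let $\mu(y)=\sup\{x\ge0\ ;\ yg(x)\le x\}$. For $\lambda>1$ and small $y$, the definitions give
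$$(1-\lambda^{-1})\mu(\lambda y)\le H(y)\le\mu(y),\qquad \frac{(1-\lambda^{-1})y}{H(y/\lambda)}\le f^{-1}(y)\le\frac{y}{H(y)} .\tag{A.2}$$
Take $a$ with $g(a)>0$. Since $x/g(x)$ is non-increasing, Fubini's theorem gives
$$\int_a^\infty\frac{dx}{g(x)}=\int_0^{a/g(a)}\log\frac{\mu(y)}a\,dy,\qquad \int_0^1f(\tau)\frac{d\tau}\tau=\int_0^{f(1)}\log\frac1{f^{-1}(y)}\,dy .$$
By (A.2) and (3.1), all three conditions are equivalent to integrability of $\log H$ at $0$. ∎

By a *path* we mean a deterministic strategy. For a path with horizon $\tau$, put
$$\Delta_v=f'(\tau-v)+f(\tau-v)g(\zeta_v)-\zeta_v\ \ge0 .$$
Then
$$d\big(f(\tau-v)e^{-G_v}\big)=-(\zeta_v+\Delta_v)e^{-G_v}dv .\tag{A.3}$$
Using this with horizon $r'+a$, we get, for $r\le r'$ and $a\ge0$,
$$\int_r^{r'}\zeta_ve^{-G_v}dv+f(a)e^{-G_{r'}}\le f(r'-r+a)e^{-G_r}.\tag{A.4}$$
Define the *deficit* $\chi\in[0,1]$ of the path by
$$f(\tau)\chi=f(\tau)-\int_0^\tau\zeta_ve^{-G_v}dv=\int_0^\tau\Delta_ve^{-G_v}dv .$$
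The path $\zeta_v=z(\tau-v)$ has $\Delta=0$ and deficit zero. Part (ii) of the next lemma says that a small deficit forces large sales.

**Lemma 2.**

(i) *For each $\psi>0$ there is a path with $Q_\tau\le\psi$ and $\chi\le e^{1-\psi/f(\tau)}$.*

(ii) *Let $0<\tau''<\tau'\le\tau$ satisfy $f(\tau'')=y$, $f(\tau')=2y$ and $f(\tau)\le4y$. If $\varepsilon\ge\max\{\chi,\tau'/\tau\}$, then*
$$Q_{\tau-\tau''}\ge y\big(\log(1/\varepsilon)-3\big).$$

*Proof.* (i) Follow $z(\tau-v)$ until $\psi$ shares are sold. If this never happens, then $\chi=0$. If it happens at time $r$, then $z=f'+fg(z)$ gives $\psi\le f(\tau)(1+G_r)$, and (A.3) gives $\chi\le e^{-G_r}$.

(ii) We may assume $\varepsilon<1/8$. Put $r=\tau-\tau''$ and $I=\int_0^r\zeta_ve^{-G_v}dv$. Two applications of (A.4), together with concavity of $f$, give
$$I+ye^{-G_r}\ge(1-\varepsilon)f(\tau),\qquad I+2ye^{-G_r}\le f(\tau+\tau')\le(1+\varepsilon)f(\tau).$$
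Subtracting, we find $e^{-G_r}\le8\varepsilon$. Choose $r_1\le r$ with $e^{-G_{r_1}}=8\varepsilon$. Then
$$\int_0^{r_1}\Delta_v\,dv\le \frac{\chi f(\tau)}{8\varepsilon}\le \frac y2 .$$
On $[0,r]$ we have $\zeta\ge yg(\zeta)-\Delta$. Therefore $Q_{r_1}\ge y\log(1/(8\varepsilon))-y/2$, which implies the assertion. ∎

## Appendix B: Proofs

### B.1 Preliminaries

We write $E_\rho$ and $P_\rho$ for conditioning on $\mathcal F_\rho$. The positive constants $c,C$ may change from line to line. From now on $\Delta$ is taken with horizon $t$, and
$$\Pi_r=W_r+f(t-r)S_r .$$

Call an Itô process $M$ *tame* if its drift and diffusion coefficients are bounded by a constant depending only on $K$. For example, $N$ is tame. Let $\rho$ be a stopping time and $\delta\in(0,1]$. The *oscillation* $\xi=\sup_{\rho\le v\le(\rho+\delta)\wedge t}|M_v-M_\rho|$ satisfies
$$P_\rho(\xi\ge x)\le Ce^{-cx^2/\delta},\qquad E_\rho[e^{k\xi/\sqrt\delta}]\le C_k\quad(k>0),\tag{B.1}$$
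by the exponential martingale inequality. If $\xi$ is the oscillation of $N$ on $[\rho,t]$, then (A.4) gives $W_t-W_\rho\le S_\rho f(t-\rho)e^\xi$. In particular, all moments of $\sup_r(W_r+S_r)$ are bounded uniformly over strategies.

We use three further facts.

*Comparison.* Let $X^1,X^2$ solve the log-price equation on a stochastic interval $[0,\theta)$ with finite, adapted, left-continuous, non-decreasing processes $G^1,G^2$ starting at $0$. Their difference solves a linear equation, and variation of constants gives
$$X^1_v-X^2_v=\int_{[0,v)}\frac{L_v}{L_r}\,d(G^2-G^1)_r .\tag{B.2}$$
Here $dL=L(\bar\sigma\,dB+\bar b\,dr)$ and $L_0=1$, where $\bar\sigma_r,\bar b_r$ are the averages of $\sigma',b'$ between $X^1_r$ and $X^2_r$.

*Revenue identity.* Let $\log A$ be tame and let $t-\rho\le\tau\le 1$. For any strategy, (A.3) and integration by parts give, on $\{G_\rho<\infty\}$,
$$\int_\rho^t(\zeta_v+\Delta_v)e^{-(G_v-G_\rho)}\frac{A_v}{A_\rho}\,dv=f(t-\rho)+J,\tag{B.3}$$
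where $J=\int_\rho^tf(t-v)e^{-(G_v-G_\rho)}dA_v/A_\rho$. By (B.1) and the Itô isometry,
$$|E_\rho J|\le C\tau f(\tau),\qquad E_\rho[J^2]\le C\tau f(\tau)^2 .\tag{B.4}$$
For $A=se^N$, (B.3) reads $W_t=\Pi_\rho-\int_\rho^tS_v\Delta_v\,dv+S_\rho J$.

*Conditional optimality.* Let $\zeta$ be optimal. A *competitor at $\rho$* is a strategy $\zeta'$ for the same holdings, on the same space, that agrees with $\zeta$ before $\rho$. We mark its associated random quantities with primes. Then
$$E_\rho[U(W'_t)]\le E_\rho[U(W_t)] .\tag{B.5}$$
Otherwise, switching to $\zeta'$ on the event where (B.5) fails would improve $\zeta$.

Put $\theta_n=\inf\{r\ ;\ G_r\ge n\}\wedge t$.

**Lemma 3.** *Fix $\delta\in(0,t)$ and $\kappa>0$, and let*
$$F_n=\Big\{\theta_n\le t-\delta,\ \ \varphi-Q_{\theta_n}\ge\delta,\ \ \sup_{r\le\theta_n}(W_r+S_r)\le\kappa\Big\}.$$
*Then $P(F_n)\to0$, uniformly over $\varphi$ and over optimal strategies. Consequently, an optimal strategy has $G_r<\infty$ for all $r<t$, almost surely on $\{Q_t<\varphi\}$ if $\varphi<\infty$, and almost surely if $\varphi=\infty$.*

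*Proof.* On $F_n$, let a competitor at $\theta_n$ sell at unit speed for time $\delta$ and then stop. With conditional probability at least $1/2$, it earns at least $cS_{\theta_n}$. Its conditional expected gain in utility over $U(W_{\theta_n})$ is therefore at least $c'S_{\theta_n}$, with $c'>0$ independent of $n$, $\varphi$ and the strategy. On the other hand, (A.4) gives
$$W_t-W_{\theta_n}\le S_{\theta_n}e^{2\sup|N|}\big(f(\theta_{n+k}-\theta_n)+e^{-k}f(1)\big).$$
Apply (B.5), divide by $S_{\theta_n}$, and use the Cauchy–Schwarz and Jensen inequalities. We obtain
$$P(F_n)\le Cf\big(E[\theta_{n+k}-\theta_n]\big)^{1/2}+Ce^{-k}.$$
For some $n\in\{k,2k,\dots,k^2\}$ the expectation is at most $1/k$. The events $F_n$ decrease, so $P(F_{k^2})\le Cf(1/k)^{1/2}+Ce^{-k}\to0$.

Finally, a sample path on which $G$ explodes before $t$ with shares left belongs to $\bigcap_nF_n$ for some rational $\delta$ and $\kappa$. ∎

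### B.2 Proof of Theorem 1

We adapt the compactification method of [5]. Take bounded strategies $\zeta^n$ with $E[U(W^n_t)]\to V_t(\varphi)$. Let $q$ range over the rationals in $[0,t]$. The laws of
$$\big(B^n,N^n,(G^n_q,Q^n_q)_q\big)$$
are tight on $C([0,t];\mathbb R^2)\times([0,\infty]^2)^{\mathbb N}$. By Skorokhod's theorem, we may assume that a subsequence converges almost surely to $(B,\bar N,(\bar G_q,\bar Q_q)_q)$. The process $B$ is a Brownian motion for the usual augmentation of the filtration generated by this limit.

Put $\hat G_r=\sup_{q<r}\bar G_q$ with $\hat G_0=0$, and
$$\theta=\inf\{r\ ;\ \hat G_r=\infty\}\wedge t,\qquad \hat X=\log s+\bar N-\hat G .$$
Then $G^n_r\to\hat G_r$ for all but countably many $r$.

*Step 1: the limit strategy.* For $r<\theta$, the sequence $G^n_r$ is bounded. Since $g$ is superlinear, $(\zeta^n)$ is uniformly integrable on $[0,r]$. It therefore converges weakly in $L^1[0,r]$ to a function $\zeta$ determined by $\bar Q$. Set $\zeta=0$ from time $\theta$ on. Taking left derivatives of its integral gives a progressively measurable version.

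By weak lower semicontinuity, $\hat G-\int_0^\cdot g(\zeta_v)\,dv$ is non-decreasing on $[0,\theta)$. Also $\int_0^t\zeta_v\,dv\le\varphi$. Hence $\zeta$ is a strategy.

*Step 2: the revenue.* For $r<\theta$, weak convergence of $\zeta^n$ and bounded a.e. convergence of $S^n$ give $\int_0^r\zeta^nS^ndv\to\int_0^r\zeta e^{\hat X}dv$. For $r\le\theta$, (A.4) gives
$$\limsup_n\int_r^t\zeta^n_ve^{-G^n_v}dv\le f(\theta-r),$$
because $G^n_{r'}\to\infty$ for $r'>\theta$. Thus $W^n_t\to\hat W:=w+\int_0^\theta\zeta e^{\hat X}dv$. The uniform moment bounds imply $E[U(\hat W)]=V_t(\varphi)$.

*Step 3: the price.* On $\{r<\theta\}$, the coefficients $\sigma(X^n),b(X^n)$ converge to $\sigma(\hat X),b(\hat X)$ in $L^2[0,r]$. The stochastic integrals then converge in probability on this event. To see this, replace the integrands by their backward moving averages, for which the integrals converge pathwise. The errors are controlled by the inequality $P(|\int a\,dB|>\eta,\ \int a^2dv\le\eta^3)\le\eta$.

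Hence $\hat X$ solves the log-price equation with $\hat G$ on $[0,\theta)$. By Step 1 and (B.2), the log-price generated by $\zeta$ is at least $\hat X$ there. So $W_t\ge\hat W$, and $\zeta$ is optimal. ∎

### B.3 Proof of Theorem 2(i)

Let $\zeta$ be optimal for $\varphi<\infty$. It suffices to show that, for all $\psi,\kappa>0$, the event
$$\Omega_0=\Big\{\varphi-Q_t\ge\psi,\ \ \sup_r(W_r+S_r)\le\kappa\Big\}$$
is null.

*Step 1: the deficit is small.* Let $\tau\in(0,t)$ and $r=t-\tau$. By Lemma 3, $\Omega_0$ is almost surely contained in
$$\Omega(\tau)=\{\varphi-Q_r\ge\psi,\ W_r+S_r\le\kappa,\ G_r<\infty\}\in\mathcal F_r .$$
On this event, let $\chi$ be the deficit of the path $(\zeta_{r+v})_{v<\tau}$, and let a competitor at $r$ use the path of Lemma 2(i). Let $\xi,\xi'$ be the oscillations of $N,N'$ on $[r,t]$. Concavity of $U$ gives
$$U(W_t)\le U(\Pi_r)+U'(\Pi_r)S_rf(\tau)\,(e^\xi-1-\chi),$$
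$$U(W'_t)\ge U(\Pi_r)-U'(w)S_rf(\tau)\,(e^{1-\psi/f(\tau)}+\xi').$$
Since $\Pi_r$ is bounded on $\Omega(\tau)$, (B.1) and (B.5) yield
$$E_r[\chi]\le C\big(\sqrt\tau+e^{-\psi/f(\tau)}\big)\quad\text{on }\Omega(\tau),\tag{B.6}$$
with $C$ independent of $\tau$.

*Step 2: summation over scales.* For large $n$, put
$$\tau_n=f^{-1}(2^{-n}),\qquad q_n=\frac{\tau_{n-1}}{\tau_{n-2}},\qquad \hat\tau_n=\min\{\tau_{n-2},\sqrt{\tau_{n-1}}\}\ \ge\tau_{n-1}.$$
Since $\tau_{n-1}\le q_n\le1$, both $\tau_{n-1}/\hat\tau_n$ and $\sqrt{\hat\tau_n}$ are at most $q_n^{1/4}$. Set
$$\varepsilon_n=C\max\{q_n^{1/4},\ e^{-2^{n-2}\psi}\}$$
with a large constant $C\ge1$. By (B.6) with $\tau=\hat\tau_n$, we have $\chi\le\varepsilon_n$ with conditional probability at least $1/2$ on $\Omega(\hat\tau_n)$.

Apply Lemma 2(ii) with $(\tau'',\tau',\tau)=(\tau_n,\tau_{n-1},\hat\tau_n)$. It gives
$$E\big[Q_{t-\tau_n}-Q_{t-\tau_{n-2}}\big]\ge\frac18P(\Omega_0)\min\{2^{-n}\log(1/q_n),\ \psi\}-C2^{-n}.$$
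The left sides have sum at most $2\varphi$. However,
$$2^{-n}\log(1/q_n)\ge\frac14\int_{\tau_{n-1}}^{\tau_{n-2}}f(\tau)\frac{d\tau}\tau .$$
As (O) fails, Lemma 1 shows that the minima have infinite sum. Hence $P(\Omega_0)=0$.

Finally, suppose that $V_t(\varphi)=V_t(\varphi')$ with $\varphi<\varphi'<\infty$. A strategy optimal for $\varphi$ is then optimal for $\varphi'$ and leaves shares unsold. This contradicts what we have just proved. ∎

### B.4 Proof of Theorem 2(ii)

All bounds in this subsection are uniform over $\varphi$ and over optimal strategies. Put $\varphi_1=1+\Phi^\circ(1)$, which is finite by Lemma 1. For $\kappa>0$ let
$$\rho^*=\inf\{r\ ;\ \varphi-Q_r\le\varphi_1\ \text{ or }\ W_r+S_r\ge\kappa\}\wedge t .$$
The first condition is omitted if $\varphi=\infty$. Outside an event of probability $O(1/\kappa)$, we have $Q_t\le Q_{\rho^*}+\varphi_1$. So it suffices to prove that $Q_{\rho^*}$ is tight for each fixed $\kappa$.

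Fix $n$. For $2^{-j}<t$, put
$$I_j=[t-2^{-j},\,t-2^{-j-1})\cap[0,\rho^*\wedge\theta_n),\qquad\Gamma_j=\int_{I_j}g(\zeta_v)\,dv\le n .$$
The constants below do not depend on $n$ or $j$.

*Step 1: a bound for $\Delta$.* Let $\rho\ge t-2^{-j}$ be a stopping time. On $\{\rho\in I_j\}$, a competitor has enough shares to follow $z(t-v)$. By (B.3), it obtains $W'_t=\Pi_\rho+S_\rho J'$. Since $\Pi_\rho$ is bounded, [H3] gives
$$U(W'_t)\ge U(\Pi_\rho)+U'(\Pi_\rho)S_\rho J'-C(S_\rho J')^2 .$$
This follows from Taylor's formula when $S_\rho J'\le1$, and from monotonicity of $U$ otherwise. Bound $U(W_t)$ by the tangent at $\Pi_\rho$. Then (B.3)–(B.5) yield
$$E_\rho\Big[\int_\rho^tS_v\Delta_v\,dv\Big]\le C2^{-j}f(2^{-j})S_\rho\quad\text{on }\{\rho\in I_j\}.\tag{B.7}$$

For $i\ge0$, let $\rho_i$ be the first time from $t-2^{-j}$ on at which $X\le X_{t-2^{-j}}-i$. On $[\rho_i,\rho_{i+1})$ we have $S\ge S_{\rho_i}/e$. At most $1+\Gamma_j+\xi$ of these times lie in $I_j$, where $\xi$ is the oscillation of $N$ on $[t-2^{-j},t]$. Dividing (B.7) by $S_{\rho_i}$ and summing, we get
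$$E\Big[\int_{I_j}\Delta_v\,dv\Big]\le C2^{-j}f(2^{-j})(1+E\Gamma_j).\tag{B.8}$$

*Step 2: a bound for $\Gamma_j$.* Write $\tau=t-v$ and $k(\tau)=f(\tau)-f(\tau/2)\ge\tau f'(\tau)/2$. We have
$$\zeta_v-f(\tau/2)g(\zeta_v)\le f'(\tau/2),\qquad \zeta_v-f(\tau)g(\zeta_v)=f'(\tau)-\Delta_v .$$
Subtracting, and using $f'(\tau/2)-f'(\tau)=f'(\tau)-2k'(\tau)$, we find
$$g(\zeta_v)\le\frac2\tau-\frac{2k'(\tau)}{k(\tau)}+\frac{2\Delta_v}{\tau f'(\tau)} .$$
The first two terms on the right have a non-negative sum. So (B.8) gives
$$E\Gamma_j\le2\log\frac{2k(2^{-j-1})}{k(2^{-j})}+C\frac{f(2^{-j})}{f'(2^{-j})}(1+E\Gamma_j).$$
Choose $j_0$ with $2^{-j_0}<t$ so that the coefficient of $1+E\Gamma_j$ is at most $1/2$ for $j\ge j_0$. Absorbing $E\Gamma_j$ and telescoping, we obtain $\sum_{j=j_0}^lE\Gamma_j\le Cl$, since $k\le f(1)$. Summation by parts and Lemma 1 now give
$$\sum_{j\ge j_0}f(2^{-j})E\Gamma_j\le C\sum_{j\ge1}f(2^{-j})<\infty .$$

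Let $n\to\infty$ and put $r_0=t-2^{-j_0}$. Since $\zeta\le f'+fg(\zeta)$,
$$Q_{\rho^*}\le f(1)+f(1)G_{r_0\wedge\rho^*}+\int_{r_0\wedge\rho^*}^{\rho^*}f(t-v)g(\zeta_v)\,dv .$$
We have just shown that the last term has bounded expectation. The variable $G_{r_0\wedge\rho^*}$ is tight by Lemma 3 with $\delta=2^{-j_0}$, because $\{G_{r_0\wedge\rho^*}>n\}\subset F_n$. ∎

### B.5 First-Order Conditions

In this subsection and the next, $\zeta$ is optimal for $\varphi=\infty$. By Lemma 3, $G$ is finite on $[0,t)$. Let
$$dL=L\big(\sigma'(X)\,dB+b'(X)\,dr\big),\quad L_0=1,\qquad A=se^NL .$$
Then $\log A$ is tame. Let $\tilde P$ be the probability measure with density proportional to $U'(W_t)$. Define
$$\hat Y_r=\int_r^t\zeta_ve^{-(G_v-G_r)}\frac{A_v}{A_r}\,dv,\qquad Y_r=\tilde E_r[\hat Y_r],\qquad Z_r=\frac{U'(W_t)}{E_r[U'(W_t)]},$$
taking a càdlàg version of $Y$. Thus $\tilde E_r[\,\cdot\,]=E_r[Z_r\,\cdot\,]$. There is a constant $C_0$, depending only on $g$ and $K$, with $P_r(W_t\le W_r+C_0S_r)\ge1/2$. Hence
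$$Z_r\le\frac{2U'(W_t)}{U'(W_r+C_0S_r)}\le\frac{2U'(W_r)}{U'(W_r+C_0S_r)} .\tag{B.9}$$

Part (i) of the next lemma is a stochastic maximum principle, proved by convex perturbation as in [3].

**Lemma 4.**

(i) *For almost every $(r,\omega)$, $\zeta_r$ maximises $x-Y_rg(x)$ over $x\ge0$.*

(ii) *Let $0<\delta\le t-r$, $\zeta'_v=z(r+\delta-v)$ and $G'_v=\int_r^vg(\zeta'_u)\,du$. Then*
$$Y_r\ge\tilde E_r\Big[\int_r^{r+\delta}\zeta'_ve^{-G'_v}\frac{A_v}{A_r}\,dv\Big]\ge f(\delta)\big(CE_r[Z_r^2]\big)^{-\sqrt\delta/2}.$$

*Proof.* (i) Fix $x\ge0$ and a progressively measurable set $\Gamma$ on which $\zeta$ is bounded. Put $\eta=(x-\zeta)1_\Gamma$ and $\zeta^\varepsilon=\zeta+\varepsilon\eta$ for $\varepsilon\in(0,1)$. Then $|g(\zeta^\varepsilon)-g(\zeta)|\le C\varepsilon$.

By (B.2), $\sup_v|X^\varepsilon_v-X_v|/\varepsilon$ is bounded in every $L^p$. Since $b',\sigma'$ are continuous, the stochastic exponential in (B.2) converges to $L$. Therefore
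$$\frac{X^\varepsilon_v-X_v}\varepsilon\longrightarrow-\int_0^v\frac{L_v}{L_r}h(\zeta_r)\eta_r\,dr$$
uniformly in $v$, in probability. Now
$$W^\varepsilon_t-W_t=\varepsilon\int_0^t\eta_vS^\varepsilon_v\,dv+\int_0^t\zeta_vS_v\big(e^{X^\varepsilon_v-X_v}-1\big)dv .$$
The variables $W_t$ and $\exp(\sup|X^\varepsilon-X|)\le C\exp(\sup|N|+\sup|N^\varepsilon|)$ have bounded moments of all orders. Using Fubini's theorem, we conclude that
$$\frac{W^\varepsilon_t-W_t}\varepsilon\longrightarrow\int_0^t\eta_rS_r\big(1-h(\zeta_r)\hat Y_r\big)dr\quad\text{in }L^2 .$$
As $U'$ is bounded and continuous, optimality gives $\tilde E\int_0^t\eta_rS_r(1-h(\zeta_r)Y_r)\,dr\le0$. Varying $\Gamma$ and rational $x$, we get $(x-\zeta_r)(1-h(\zeta_r)Y_r)\le0$ for all $x\ge0$, almost everywhere. This is (i).

(ii) The process $e^{-G}AY+\int_0^\cdot\zeta e^{-G}A\,dv$ is a $\tilde P$-martingale. By the product rule, the non-negative process $e^{-G'}AY+\int_r^\cdot\zeta'e^{-G'}A\,dv$ on $[r,r+\delta)$ has $\tilde P$-drift
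$$e^{-G'}A\big\{(\zeta'-Yg(\zeta'))-(\zeta-Yg(\zeta))\big\}\le0 .$$
It is thus a supermartingale, and monotone convergence gives the first inequality.

The integral in (ii) is at least $f(\delta)e^{-\xi}$, where $\xi$ is the oscillation of $\log A$ on $[r,r+\delta]$. Jensen's inequality gives $\tilde E_r[e^{-\xi}]\ge\tilde E_r[e^{\xi/\sqrt\delta}]^{-\sqrt\delta}$. The Cauchy–Schwarz inequality and (B.1) complete the proof. ∎

### B.6 Proof of Theorem 3

The hypothesis gives $|\log U'(x)-\log U'(x')|\le\gamma|\log x-\log x'|$. All constants below depend only on $\varepsilon,g,K,\gamma$. Write $\tau=t-r$.

*Step 1: $W_t$ is close to $\Pi_r$ for small $\tau$.* By (A.3) and Itô's formula, $\log\Pi=M-D$, where $M$ is tame and $D=\int_0^\cdot S\Delta/\Pi\,dv$ is continuous and non-decreasing.

Let $\rho\ge r$ be a stopping time, and let a competitor at $\rho$ follow $z(t-v)$. Its process $D'$ is constant after $\rho$. Put $\chi=1-e^{-(D_t-D_\rho)}$, and let $\xi,\xi'$ be the oscillations of $M,M'$ on $[\rho,t]$. Since $\Pi_t=W_t$,
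$$U(W_t)\le U(\Pi_\rho)+\Pi_\rho U'(\Pi_\rho)(e^\xi-1-\chi),$$
$$U(W'_t)\ge U(\Pi_\rho)-\Pi_\rho U'(\Pi_\rho)\,\xi'e^{\gamma\xi'}.$$
By (B.5), $E_\rho[\chi]\le C\sqrt\tau$. Hence $P_\rho(D_t-D_\rho\ge4C\sqrt\tau)\le1/2$ for small $\tau$.

We iterate this bound at successive passage times of $D$, as in the proof of the John–Nirenberg inequality. This gives $P_r(D_t-D_r\ge4kC\sqrt\tau)\le2^{-k}$ for all $k\in\mathbb N$. Together with (B.1), it shows that $\Lambda_r=|\log(W_t/\Pi_r)|$ satisfies
$$E_r\big[e^{c\Lambda_r/\sqrt\tau}\big]\le C,\qquad \tau\le\tau^* .\tag{B.10}$$
We take $\tau^*>0$ so small that $c/\sqrt{\tau^*}\ge4\gamma$. Since $|U'(W_t)/U'(\Pi_r)-1|\le\gamma\Lambda_re^{\gamma\Lambda_r}$, we obtain, after decreasing $\tau^*$ if necessary,
$$E_r[(Z_r-1)^2]\le C\tau,\qquad\tau\le\tau^* .\tag{B.11}$$

*Step 2: the speed near the horizon.* Let $\tau\le\tau^*$. If $J$ satisfies (B.4) at time $r$, then (B.11) gives
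$$|\tilde E_rJ|\le|E_rJ|+|E_r[(Z_r-1)J]|\le C\tau f(\tau).$$
Apply (B.3), with $A=se^NL$, to $\zeta$ and to the path of Lemma 4(ii) with $\delta=\tau$. The first application bounds $Y_r$ from above, and the second bounds it from below. We get
$$|Y_r-f(\tau)|\le C\tau f(\tau).$$
On the other hand, $|f((1\pm\varepsilon)\tau)-f(\tau)|\ge\varepsilon\tau f'(2\tau)$, and $f'(2\tau)/f(\tau)\to\infty$ as $\tau\to0$. So there is $\tau_\varepsilon\in(0,\tau^*]$ such that
$$f((1-\varepsilon)\tau)<Y_r<f((1+\varepsilon)\tau),\qquad\tau\le\tau_\varepsilon .$$
Lemma 4(i) and (A.1) give the first assertion.

*Step 3: the speed at earlier times.* Let $r\le r_0:=t-\tau_\varepsilon$ and $\delta=\min\{\tau_\varepsilon,(2\gamma)^{-2}\}$. By (B.9), $Z_r\le C(1+S_r/W_r)^\gamma$. Lemma 4(ii) then gives
$$Y_r\ge c_1(1+S_r/W_r)^{-1/2}$$
for some $c_1>0$. We improve this to a uniform bound.

Put $y=\min\{1,c_1^2\}$. Then $Y\ge y\sqrt{W/(W+yS)}$ on $[0,r_0]$. Since $\zeta\ge Yg(\zeta)$ by Lemma 4(i),
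$$yg(\zeta)\le\zeta\sqrt{(W+yS)/W}.$$
Consider $\Psi=\sqrt W+\sqrt{W+yS}$. The part of its drift that involves $\zeta$ is
$$\frac{S}{2\sqrt{W+yS}}\Big(\zeta\sqrt{(W+yS)/W}+\zeta-yg(\zeta)\Big)\ge0 .$$
The rest of its drift and its diffusion coefficient are bounded by $C\Psi$. So $\log\Psi$ is the sum of a tame process and a non-decreasing process on $[0,r_0]$. Let $\xi$ be the oscillation of the tame part on $[r,r_0]$.

On $[0,r_0]$, the quantities $\Psi^2$, $\Pi$ and $W+S$ are comparable. Hence
$$W_t\ge c(W_r+S_r)e^{-2\xi-\Lambda_{r_0}} .$$
The first inequality in (B.9) now gives $Z_r\le C\exp(\gamma(2\xi+\Lambda_{r_0}))$. By (B.1) and (B.10), $E_r[Z_r^2]\le C$. Lemma 4(ii) gives $Y_r\ge c$, and Lemma 4(i) gives $\zeta_r\le C_\varepsilon$. ∎

### B.7 Proof of Theorem 4

Assertion (i) follows from Theorem 2(i).

For (ii), we may assume $\gamma\ge1$. Take a strategy optimal for $\varphi=\infty$. Theorem 3 with $\varepsilon=1/2$ gives $Q_t\le C_{1/2}+2\Phi^\circ(1)$. This constant is finite by Lemma 1, and it bounds $\Phi(t)$. If $t\le\tau_\varepsilon$, every such strategy satisfies
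$$\frac{\Phi^\circ(t)}{1+\varepsilon}\le Q_t\le\frac{\Phi^\circ(t)}{1-\varepsilon} .$$
Whenever $V_t(\varphi)=V_t(\infty)$, a strategy optimal for $\varphi$ is also optimal for $\infty$. By Theorem 1, $\Phi(t)$ therefore lies between the same two bounds. This proves (ii).

For (iii), suppose that $V_t(\varphi)=V_t(\infty)$ for some $\varphi\in(0,\infty)$. Then there is a strategy with $Q_t\le\varphi$ that is optimal for unlimited holdings. Put $m=4\varphi/t$. We will find a time at which the price is high and the trader's average speed from then on is essentially at most $m$. We then show that the risk of a crash makes faster selling preferable.

*Step 1: the probability of a crash.* There are constants $C_1\ge1$ and $C_2$ such that, for every stopping time $\rho\le t/2$ and every $\lambda\ge1$,
$$P_\rho\Big(S_{\rho+v}\le\frac{C_1S_\rho}{(1+\lambda v)^2}\ \text{ for all }v\in[0,t-\rho]\Big)\ge e^{-C_2\lambda}.\tag{B.12}$$
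Indeed, use Girsanov's theorem to add the drift $-2\lambda/(1+\lambda v)$ to $N_{\rho+v}$. Under the new measure, $N_{\rho+v}+2\log(1+\lambda v)$ is tame. So for suitable $C_1$ the event has conditional probability at least $1/2$ under that measure. Since $\inf|\sigma|>0$, the squared Girsanov kernel has integral at most $C\lambda$, and the density has conditional second moment at most $e^{C\lambda}$. The Cauchy–Schwarz inequality gives (B.12).

*Step 2: the choice of a time.* Let $a>\max\{s,w\}$ and $\eta\in(0,\varphi/2)$, both to be fixed later. Put $\rho_a=\inf\{r\ ;\ S_r\ge2C_1a\}\wedge t$. Up to time $\rho_a$ we have $W\le C_3a$, where $C_3=1+2C_1\varphi$. By (B.9) and Lemma 4 with $\delta=t/2$, the speed $\zeta$ is bounded on $[0,\rho_a\wedge(t/2)]$. Let
$$\beta=\operatorname*{ess\,sup}\ \max_{r\le\rho_a}(Q_r-mr)\in[0,\varphi],\qquad\rho'=\inf\{r\ ;\ Q_r-mr\ge\beta-\eta\}.$$
The event $\{\rho'<\rho_a\}$ has positive probability. On it, $\rho'+\eta/m\le(\varphi+2\eta)/m\le t/2$.

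Given this event, $S$ hits $a$ during $[\rho',\rho'+\eta/m]$, and before $\rho_a$, with positive conditional probability. To see this, note that $X$ has bounded drift there. By Girsanov's theorem we may replace this drift with a constant that aims at a point just beyond $\log a$. The martingale part is a time-changed Brownian motion with bounded clock, so it stays arbitrarily small with positive probability.

Let $F$ be the event that this hit occurs. Let $\rho$ be the first such hitting time on $F$, and $t/2$ otherwise. Then $F\in\mathcal F_\rho$ and $P(F)>0$. On $F$ we have $S_\rho=a$ and $Q_\rho-m\rho\ge\beta-2\eta$. By the definition of $\beta$,
$$Q_{\rho+v}-Q_\rho\le mv+2\eta\qquad\text{for }0\le v\le\rho_a-\rho .\tag{B.13}$$

*Step 3: comparison of lower tails.* Work on $F$, and put $I=(W_t-W_\rho)/a$. On the event in (B.12) we have $\rho_a=t$. There (B.13) and integration by parts give $I\le C_1(m/\lambda+2\eta)$. Taking $\lambda=2C_1m/x$, we get
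$$P_\rho(I\le x)\ge e^{-C_4/x},\qquad 4C_1\eta\le x\le2C_1m,$$
where $C_4=2C_1C_2m$.

Let a competitor at $\rho$, with unlimited holdings, sell at constant speed $m'$. Put $I'=(W'_t-W_\rho)/a$. For small $x$, the time $\delta=e^2x/m'$ satisfies $\delta\le t/2$ and $\delta g(m')\le1$. Then $I'>x$ unless the oscillation of $N'$ on $[\rho,\rho+\delta]$ is at least $1$. By (B.1), $P_\rho(I'\le x)\le Ce^{-cm'/x}$, with $c,C$ independent of $m'$.

Choose $m'$ with $cm'>2C_4$. There is then $x_0\in(0,2C_1m]$, independent of $a$ and $\eta$, such that
$$p(x):=P_\rho(I>x)-P_\rho(I'>x)\le-\tfrac12e^{-C_4/x},\qquad4C_1\eta\le x\le x_0 .$$
Also $p\le1$ and $\int_0^\infty p^+dx\le E_\rho[I]\le C_5$, with $C_5$ independent of $a$ and $\eta$.

Suppose $4C_1\eta\le x_0/4$, and put $c_0=(x_0/8)e^{-4C_4/x_0}$. Conditional optimality (B.5) gives, on $F$,
$$\begin{aligned}0&\le\int_0^\infty U'(W_\rho+ax)\,p(x)\,dx\\&\le4C_1\eta\,U'(w)-c_0U'(W_\rho+ax_0/2)+C_5U'(W_\rho+ax_0).\end{aligned}\tag{B.14}$$
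Since $W_\rho\le C_3a$,
$$\frac{U'(W_\rho+ax_0)}{U'(W_\rho+ax_0/2)}\le\Big(\frac{C_3+x_0/2}{C_3+x_0}\Big)^{\inf\{R(x)\,;\,x\ge ax_0/2\}},$$
and the right side tends to $0$ as $a\to\infty$. Fix $a$ so that it is at most $c_0/(2C_5)$. Then take $\eta$ so small that $4C_1\eta\,U'(w)<\tfrac12c_0U'((C_3+x_0)a)$. The right side of (B.14) is now negative on $F$, which is a contradiction. ∎
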